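# From rank to inertia in cyclic Weyl uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\sigma_d(R)$ be the least number of cyclic Weyl coefficients of a nonzero traceless Hermitian $d\times d$ matrix with at most $R$ positive eigenvalues. The rank is unrestricted. Writing $p(q)$ for the least prime factor of $q$, we determine $\sigma_d(R)$ in three cases. If $d$ is even and has no prime factor above 3, it is the minimum of $q-q/p(q)$ over divisors $q>1$ of $d$ with $qR\ge d$. If $d$ is an odd prime and $1\le R\le d-2$, it is $2\lfloor d/(R+1)\rfloor$. If $R=1$, it is $d-d/p(d)$ for every $d\ge2$. The lower bounds combine triangular minors with product-set theorems and, for primes, with the polynomial method. In each case $\sigma_d(R)-1$ is the exact number of arbitrary coefficient erasures after which every density matrix of rank at most $R$ is still determined among all density matrices. In even dimensions $2^a3^b$, this is never smaller, and is sometimes larger, than Eriksson's budget for complex matrices against competitors of rank at most $R$. We do not treat noise, or give a formula for $R\ge2$ in other dimensions.

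## 1 Thresholds and the main formulas

Fix $d\ge2$ and write $G=(\mathbb Z/d)^2$. The Weyl matrices are

$$W(a,b)=X^aZ^b,\qquad Xe_j=e_{j+1\bmod d},\qquad Ze_j=e^{2\pi ij/d}e_j .$$

Every complex $d\times d$ matrix has a unique expansion $C=\sum_{g\in G}c_gW(g)$. Its support is $S=\{g:c_g\ne0\}$, and $s_W(C)=|S|$. If $C$ is Hermitian and traceless, then $S=-S$ and $0\notin S$. Let $n_+(C)$ count the positive eigenvalues with multiplicity. For integers $R\ge1$, put

$$\sigma_d(R)=\min\{s_W(C):C=C^*\ne0,\ \operatorname{tr}C=0,\ n_+(C)\le R\}.$$

For $q>1$, let $p(q)$ be its least prime factor and put $\kappa(q)=q-q/p(q)$.

**Theorem 1** (Divisor formula)**.** *If $d=2^a3^b$ with $a\ge1$ and $b\ge0$, then for every $R\ge1$,*

$$\sigma_d(R)=\min\{\kappa(q):q\mid d,\ q>1,\ qR\ge d\}.$$

**Theorem 2** (Prime formula)**.** *If $p$ is an odd prime and $1\le R\le p-2$, then*

$$\sigma_p(R)=2\left\lfloor\frac{p}{R+1}\right\rfloor .$$

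Theorem 1 rests on an inequality valid in every dimension. For a subgroup $H\le G$, let $H^\perp$ be the group of labels whose Weyl matrices commute with all those of $H$. The commutator pairing is nondegenerate, so $|H||H^\perp|=d^2$.

**Theorem 3** (Subgroup bound)**.** *Let $d\ge2$, and let $C\ne0$ be traceless and Hermitian, with support $S$. There are a subgroup $H\subseteq H^\perp$, of order $h$ dividing $d$, and an integer $m\ge1$ such that*

$$mh\le|S|<(m+1)h,\qquad n_+(C)\ge\frac{d}{(m+1)h},$$

*and $S\cap H^\perp$ contains $m$ cosets of $H$.*

**Corollary 4** (One positive eigenvalue)**.** *For every $d\ge2$, $\sigma_d(1)=d-d/p(d)$.*

In the dimensions of Theorem 1, Eriksson [1] finds the least rank of a nonzero complex matrix with at most $s$ Weyl terms. This gives the erasure budget for distinguishing matrices of rank at most $R$ from one another. That paper leaves aside the threshold for density matrices. A rank bound does not control $n_+$, since one positive eigenvalue may accompany $d-1$ negative ones. The relevance of $n_+$ to state determination is known [2, Theorem 1]. Our contribution is to bound it sharply in terms of the Weyl support.

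According to [1], Yin [3] treats traceless Hermitian matrices of rank two in all cyclic dimensions. We have not seen that manuscript and make no claim to the rank-two case of Corollary 4. The corollary allows any number of negative eigenvalues. Li, Sun and Zeng [4] study related eigenvalue counts for qubit Pauli operators.

Several ingredients are borrowed. The sequences in Section 2 are block versions of ordered matchings [5], and Lemma 7 is a form of Olson's product-set theorem [6]. The trigonometric polynomial in Section 3 comes from a classical extremal problem on the circle [9]. In prime dimension, the independent set is obtained by the argument of Karasev and Petrov [10], and the reduction modulo $p$ follows Frenkel's proof of Chebotarëv's theorem [11].

## 2 Triangular minors and product sets

The graph of a Hermitian matrix $M$ with zero diagonal joins $x$ to $y$ when $M_{x,y}\ne0$. We write $M[A,B]$ for the submatrix with rows $A$ and columns $B$.

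A sequence $(A_1,B_1),\dots,(A_t,B_t)$, made of pairwise disjoint nonempty vertex sets, is *ordered* if:

- each $A_i$ is independent and is completely joined to $B_i$;
- no edge joins $A_i$ to $A_j\cup B_j$ when $j>i$.

Let $\nu(\Gamma)$ be the greatest length of an ordered sequence in a graph $\Gamma$. Ordered sequences in induced subgraphs are ordered in $\Gamma$, and sequences in different components can be concatenated.

**Lemma 5** (Positive minors)**.** *Let $M$ be Hermitian with zero diagonal and index set $V$. If $T$ is independent in its graph, then $n_+(M)\ge\operatorname{rank}M[T,V]$. For every ordered sequence,*

$$n_+(M)\ge\sum_{i=1}^t\operatorname{rank}M[A_i,B_i]\ge t.$$

*Proof.* Choose a nonsingular submatrix $Y=M[T',U]$ of $M[T,V]$ of maximal size $r$. The columns indexed by $T$ vanish, so $U\cap T=\varnothing$. The principal submatrix on $T'\cup U$ has the form

$$\begin{pmatrix}0&Y\\Y^*&E\end{pmatrix}.$$

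It stays nonsingular while $E$ is scaled to zero, and at $E=0$ its spectrum is symmetric. Hence it has $r$ positive eigenvalues, and $n_+(M)\ge r$.

For the second assertion take $T=\bigcup A_i$. The matrix $M[T,\bigcup B_i]$ is block triangular, with nonzero diagonal blocks $M[A_i,B_i]$. □

In a nonempty graph without isolated vertices, a *greedy step* is the following operation. Choose a vertex of minimum degree and let $B$ be its neighbourhood. Let $A$ be the set of vertices whose neighbourhood is exactly $B$. Record $(A,B)$ and delete $A\cup B$.

**Lemma 6** (Greedy partition)**.** *A greedy step creates no isolated vertex. Repeated greedy steps give an ordered sequence that partitions the vertex set.*

*Proof.* There are no loops, so $A\cap B=\varnothing$. The set $A$ is independent and has no neighbour outside $B$. If a surviving vertex had all its neighbours in $B$, minimality of $|B|$ would put it in $A$. Both assertions follow. □

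The next lemma will be applied in a noncommutative group. We include its proof, which uses Kemperman's transform.

**Lemma 7** (Product sets)**.** *Let $\Sigma$ be a nonempty finite subset of a group. Let $\beta$ be the maximum of $|A|+|B|$ over nonempty sets with $AB\subseteq\Sigma$. There are a finite subgroup $K$, an integer $m\ge1$ and a set $\Sigma_0\subseteq\Sigma$ such that*

$$|\Sigma_0|=m|K|,\qquad|\Sigma|<\beta=(m+1)|K|,$$

*and either $K\Sigma_0=\Sigma_0$ or $\Sigma_0K=\Sigma_0$.*

*Proof.* The pair $(\Sigma,\{1\})$ shows that $\beta>|\Sigma|$. Among pairs attaining $\beta$, choose one with $|A|$ maximal. Put $K_0=\{g:Ag=A\}$, a finite subgroup. Since $A(K_0B)=AB$, maximality gives $K_0B=B$.

Suppose $ab=a'b'$ with $a,a'\in A$ and $b,b'\in B$. Put $g=a'^{-1}a=b'b^{-1}$. The pairs

$$(A\cup Ag,\ B\cap g^{-1}B),\qquad(A\cap Ag,\ B\cup g^{-1}B)$$

consist of nonempty sets and have products inside $AB$. The four sizes add up to $2\beta$, so both pairs attain $\beta$. The choice of $A$ forces $Ag=A$.

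Every element of $AB$ therefore has exactly $|K_0|$ representations. Write $|A|=i|K_0|$ and $|B|=j|K_0|$. Then

$$ij|K_0|=|AB|\le|\Sigma|<(i+j)|K_0|,$$

so $i=1$ or $j=1$. Take $m=ij$ and $\Sigma_0=AB$. If $A=aK_0$, take $K=aK_0a^{-1}$. Otherwise $B=K_0b$, and we take $K=b^{-1}K_0b$. □

For a finite abelian group $L$ and a symmetric set $S\subseteq L\setminus\{0\}$, the graph $\operatorname{Cay}(L,S)$ joins $x$ to $y$ when $y-x\in S$.

**Lemma 8** (Quotient graphs)**.** *Let $H\le L$, and let $D$ be the union of the $H$-cosets contained in $S$. If $|S\setminus D|<|H|$, then $\operatorname{Cay}(L/H,D/H)$ is isomorphic to an induced subgraph of $\operatorname{Cay}(L,S)$.*

*Proof.* Both $D$ and $S\setminus D$ are symmetric. Choose coset representatives in turn, so that no two differ by an element of $S\setminus D$. Earlier representatives lie in distinct cosets. Thus each element of $S\setminus D$ excludes at most one point of the current coset, and a choice always remains. Two representatives are adjacent exactly when their difference lies in $D$. □

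We now attach a graph to a traceless Hermitian matrix $C$ with support $S$. Define

$$M_{x,y}=\frac1d\operatorname{tr}\big(W(x)CW(y)^*\big),\qquad x,y\in G.$$

This is the matrix of the Hermitian form $(U,V)\mapsto\operatorname{tr}(UCV^*)/d$ in the Weyl basis. Splitting $U$ and $V$ into rows decomposes that form into $d$ copies of the form of $C/d$. Consequently

$$n_+(M)=d\,n_+(C).\tag{1}$$

Orthogonality of the Weyl basis gives $W(x)C=\sum_yM_{x,y}W(y)$, and hence

$$M_{x,y}\,W(x)^{-1}W(y)=c_{y-x}W(y-x).\tag{2}$$

In particular, $M_{x,y}$ is $c_{y-x}$ times a $d$th root of unity. So $M$ has zero diagonal, and its graph is $\operatorname{Cay}(G,S)$.

## 3 Upper bounds and diagonal examples

Let $q>1$ divide $d$, and put $p=p(q)$. Let $\Pi_j$ be the coordinate projector onto the positions congruent to $j$ modulo $q$. Then

$$\Pi_0-\Pi_{q/p}=\frac1q\sum_{\ell=0}^{q-1}\big(1-e^{-2\pi i\ell/p}\big)Z^{\ell d/q}.\tag{3}$$

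A coefficient vanishes exactly when $p\mid\ell$. This traceless Hermitian matrix therefore has $\kappa(q)$ terms, and it has $d/q$ eigenvalues of each sign. This gives the upper bounds in Theorem 1 and Corollary 4.

The second example has few positive eigenvalues and, in general, many negative ones. Suppose $1\le R\le d-2$, and put $k=\lceil d/(R+1)\rceil$, so that $2\le k<d$. Define

$$\Phi(\theta)=\frac{1+\cos k\theta}{\cos\theta-\cos(\pi/k)}.$$

The numerator is a polynomial of degree $k$ in $\cos\theta$ that vanishes at $\cos(\pi/k)$. Thus $\Phi$ is a real trigonometric polynomial of degree $k-1$.

The numerator has a double zero at each odd multiple of $\pi/k$, while the denominator has only simple zeros. So $\Phi$ vanishes at $k$ equally spaced points. Averaging over them shows that its constant term is zero. Also, $\Phi(\theta)>0$ exactly when $|\theta|<\pi/k$ modulo $2\pi$.

The diagonal matrix with entries $\Phi(2\pi j/d-\pi/k)$, $0\le j<d$, is supported on the labels $(0,\pm1),\dots,(0,\pm(k-1))$. It is therefore traceless. Its positive entries are those with $0<j<d/k$. There is at least one such entry, and there are at most $R$. Hence, in every dimension,

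$$\sigma_d(R)\le2\left(\left\lceil\frac d{R+1}\right\rceil-1\right),\qquad1\le R\le d-2.\tag{4}$$

For prime $d$, this is the upper bound in Theorem 2.

## 4 Lower bounds from Cayley graphs

### 4.1 Arbitrary dimension

*Proof of Theorem 3.* Let $\Sigma=\{c_gW(g):g\in S\}$ be the set of terms of $C$. Apply Lemma 7 in the group of nonzero scalar multiples of Weyl matrices. We obtain $K$, $m$, $\Sigma_0$ and $\beta$. With $h=|K|$, they satisfy

$$mh\le|S|<\beta=(m+1)h.$$

Take a greedy partition of $\operatorname{Cay}(G,S)$, and let $(A,B)$ be one of its pairs. All entries of $M[A,B]$ are nonzero. If this block has rank one, write its entries as $u_xv_y$. By (2),

$$\{u_xW(x)^{-1}:x\in A\}\cdot\{v_yW(y):y\in B\}\subseteq\Sigma,$$

so $|A|+|B|\le\beta$. If its rank is at least two, we use $|A|,|B|\le|S|<\beta$. In both cases $|A|+|B|\le\beta\operatorname{rank}M[A,B]$. Summing over the partition, and using Lemma 5 and (1), gives

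$$d^2\le\beta\,n_+(M)=(m+1)h\,d\,n_+(C).$$

It remains to identify the subgroup. The set $\Sigma$ has at most one element with any given label, so $K$ contains no scalar matrix other than $I$. The label map therefore identifies $K$ with a subgroup $H\le G$. In particular $K$ is commutative, so $H\subseteq H^\perp$. Then $h^2$ divides $d^2$, and $h$ divides $d$.

The labels of $\Sigma_0$ form a union $D$ of $m$ cosets of $H$. Since $|S\setminus D|<h$, these are all the $H$-cosets contained in $S$. Thus $D=-D$, and the sum $C_D$ of the terms in $\Sigma_0$ is Hermitian.

Each $U\in K$ has finite order, and so is unitary. Lemma 7 gives $UC_D=C_D$ or $C_DU=C_D$. Taking adjoints shows, in either case, that $UC_DU^{-1}=C_D$. Conjugation by $U$ multiplies each Weyl term by a scalar, so each term of $C_D$ commutes with $U$. Hence $D\subseteq H^\perp$. □

*Proof of Corollary 4.* If $n_+(C)\le1$, Theorem 3 gives $(m+1)h\ge d$. When $h<d$, we obtain $|S|\ge mh\ge d-h\ge d-d/p(d)$. When $h=d$, we have $|S|\ge d$. The matrix (3) with $q=d$ attains the bound. □

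### 4.2 Ternary quotients

In part of the range of Theorem 1, the factor $m+1$ in Theorem 3 must be lowered to $m+\frac12$. The next lemma does this.

Call a subset $S$ of a finite abelian group *reducible* if it contains a nonempty union $D$ of cosets of a nontrivial subgroup $H$, with $|S\setminus D|<|H|$. We use the following consequence of Kemperman's structure theorem [7, Theorem 5.1]; see [8, Theorem C and the surrounding remarks].

> If $|A|,|B|\ge2$ and $|A+B|\le|A|+|B|-1$, then $A+B$ is reducible or is an arithmetic progression.

The structure theorem also lists a coset with one point removed. Such a set is a progression if the subgroup has prime order, and is reducible otherwise.

**Lemma 9** (Ternary sequences)**.** *Let $L$ be a finite abelian $3$-group, and let $S\subseteq L\setminus\{0\}$ be symmetric and nonempty. If $u$ is an integer with $2|S|<3^u$, then*

$$\nu(\operatorname{Cay}(L,S))\ge2|L|/3^u.$$

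*Proof.* We use induction on $n=|L|$, and put $m=|S|$. By passing to components, we may assume that $S$ generates $L$. If $S$ is reducible, apply Lemma 8 and the induction hypothesis in $L/H$, with $3^u/|H|$ in place of $3^u$. So assume that $S$ is not reducible.

Suppose that nonempty sets $A,B$ satisfy $B-A\subseteq S$ and $|A|+|B|\ge m+1$. Lemma 7 finds $m'$ cosets of a subgroup $K$ inside $B-A$, with $(m'+1)|K|\ge|A|+|B|$. Fewer than $|K|$ points of $S$ lie outside these cosets, so $K$ is trivial. It follows that

$$B-A=S,\qquad|A|+|B|=m+1.\tag{5}$$

Every greedy step thus deletes at most $m+1$ vertices. This proves the lemma unless $2m+1=3^u$, which we now assume. Since $m$ is even, we have $m\ge4$ and $3^u\ge9$. Since $n>m\ge3^{u-1}$, we also have $n\ge2m+1$.

*Progressions.* Suppose that $S$ is an arithmetic progression. As $n$ is odd, we can write

$$S=z+\{\pm g,\pm3g,\dots,\pm(m-1)g\}.$$

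The elements of $S$ sum to zero, so $mz=0$. Since $3\nmid m$, we get $z=0$. We may therefore take $L=\mathbb Z/n$ and $g=1$. Then $S$ consists of the odd integers in $[1,m-1]$ and the even integers in $[n-m+1,n-1]$. Put

$$A_i=\{2i\},\qquad B_i=\{2i+m-1\},\qquad0\le i\le(n-m-1)/2.$$

For $j>i$, the difference $A_j-A_i$ is even and at most $n-m-1$. The difference $B_j-A_i$ is odd and lies in $[m+1,n-2]$. Neither belongs to $S$, so the sequence is ordered. Its length is $(n-m+1)/2>n/4>2n/3^u$.

*Other sets.* Now suppose that $S$ is not a progression. By (5) and Kemperman's theorem, a greedy step that deletes $m+1$ vertices has $(|A|,|B|)=(1,m)$ or $(m,1)$.

Call a component of the current graph a *star* if it is isomorphic to $K_{1,m}$. We proceed in rounds. Each round makes one greedy step and then removes every star, recording its leaves and its centre as one pair. The result is an ordered sequence that partitions $L$, and no round begins with a star.

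Consider a round whose greedy step has $|A|=a$ and $|B|=b$, and which removes $j$ stars. Each leaf of these stars had degree at least $b$ before the step, so it has at least $b-1$ neighbours in $B$. Each vertex of $B$ has at most $m-a$ neighbours outside $A$. Hence

$$jm(b-1)\le b(m-a).\tag{6}$$

If $b\ge2$, this gives $j\le1$. If $b=1$, each new star contains a neighbour of the vertex of $B$, so $j\le m-a$.

After the first round we have $b<m$, because the original graph is connected and $m$-regular. The case $(a,b)=(m,1)$ would be a star. So every later round has $a+b\le m$. Such a round records $j+1$ pairs and deletes $a+b+j(m+1)$ vertices. We claim that

$$a+b+j(m+1)\le(j+1)\big(m+\tfrac12\big).$$

For $j\le1$, this follows from $a+b\le m$. For $j\ge2$, we have $b=1$ and $a+j\le m$, so the left side is at most $(j+1)m+1$.

The first round has $(a,b)=(1,m)$. If it removed a star, equality would hold in (6). Then $A$, $B$ and that star would form the whole connected graph, and $n=2m+2$ would be even. Thus the first round records one pair and deletes $m+1$ vertices.

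If $t$ is the total number of pairs, we have shown that $n\le(m+\frac12)t+\frac12$. Equivalently, $2n\le3^ut+1$. Both $2n$ and $3^ut$ are multiples of 3, so $2n\le3^ut$. □

### 4.3 Prime dimension

*Proof of Theorem 2.* The upper bound is (4). Let $C\ne0$ be traceless and Hermitian. Its support has even size $2N\ge2$. Suppose $N<\lfloor p/(R+1)\rfloor$, and put $r=R+1$ and $k=N+1$. Then $rk\le p$, and the inequality is strict because $r,k\ge2$. We show that $n_+(C)\ge r$.

The support lies on at most $N$ of the $p+1$ lines through the origin. Hence some linear functional $\lambda:G\to\mathbb F_p$ is nonzero at every point of $S$. Choose a monic polynomial $P\in\mathbb F_p[x]$ of degree $2k$ that vanishes on $\lambda(S)\cup\{0\}$.

By Dyson's identity [10, Theorem 5], the coefficient of the top-degree monomial $(x_1\cdots x_r)^{k(r-1)}$ in

$$\prod_{1\le i<j\le r}P(x_i-x_j)$$

is $\pm(rk)!/(k!)^r$. This is nonzero modulo $p$. Since $k(r-1)<p$, the Combinatorial Nullstellensatz [10, Theorem 4] gives a point of $\mathbb F_p^r$ where the product is nonzero. Its coordinates form a set $T_0$ of size $r$ with no difference in $\lambda(S)$. Thus $T=\lambda^{-1}(T_0)$ is independent in $\operatorname{Cay}(G,S)$.

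We next bound the rank of $M[T,G]$. Extend the $p$-adic absolute value to $\mathbb C$, and let $F$ be its residue field. Divide $M$ by a coefficient $c_g$ of largest absolute value, and reduce to $F$. This cannot increase the rank, and all $p$th roots of unity reduce to 1. By (2), row $x$ becomes the translate by $x$ of a fixed nonzero element $f\in F[G]$ supported in $S$. Taking $\lambda$ as the first coordinate on $G$, write

$$F[G]=F[\xi,\eta]/\big((\xi-1)^p,(\eta-1)^p\big),\qquad f=\sum_{a\in\lambda(S)}\xi^af_a(\eta),$$

with all exponents in $\{0,\dots,p-1\}$.

A nonzero polynomial over $F$ of degree below $p$, with $w$ terms, vanishes at 1 to order below $w$. Otherwise, applying $(z\,d/dz)^i$ for $0\le i<w$ and setting $z=1$ would give a nonzero solution of an invertible Vandermonde system.

Each $f_a$ has at most $N$ terms, because $\lambda$ separates $g$ from $-g$ for every $g\in S$. The least order $v$ of a nonzero $f_a$ at 1 is therefore below $N$. We can write

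$$f\equiv(\eta-1)^v\varphi(\xi)\pmod{(\eta-1)^{v+1}},$$

where $\varphi\ne0$ has at most $2N$ terms. If $\psi\ne0$ has its exponents in $T_0$, then $\psi\varphi$ vanishes at 1 to order at most

$$(r-1)+(2N-1)<rk<p.$$

So $\psi\varphi\ne0$ modulo $(\xi-1)^p$.

The elements $\xi^t(\eta-1)^if$, for $t\in T_0$ and $0\le i<p-v$, lie in the span of the reduced rows indexed by $T$. They are linearly independent. Indeed, if $i$ is the least index occurring in a nontrivial combination, the coefficient of $(\eta-1)^{i+v}$ is a product $\psi\varphi$ as above.

Since $rv<p$, Lemma 5 and (1) now give

$$p\,n_+(C)\ge\operatorname{rank}M[T,G]\ge r(p-v)>p(r-1).$$

Hence $n_+(C)\ge r=R+1$. □

## 5 Combining the bounds and the divisor formula

*Proof of Theorem 1.* The upper bound comes from (3). Let $C\ne0$ be traceless and Hermitian, with support $S$ of size $s$. It suffices to find a divisor $q>1$ of $d$ with

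$$\kappa(q)\le s,\qquad q\,n_+(C)\ge d.\tag{7}$$

If $s\ge d/2$, take $q=d$. Otherwise take $H$, $h$ and $m$ from Theorem 3, so that $2m<d/h$. The second condition in (7) holds whenever $q\ge(m+1)h$.

Suppose first that $d/h$ is even. Let $t$ be the least divisor of $d/h$ greater than $m$, and put $q=th\ge(m+1)h$. If $t$ is even, minimality gives $t/2\le m$, so $\kappa(q)=q/2\le mh\le s$. If $t$ is odd, then $2t/3$ is a smaller divisor of $d/h$. Hence $2t/3\le m$, and $\kappa(q)\le2q/3\le mh\le s$.

Suppose now that $d/h=3^j$, so that $h$ is even. Let $u$ be the least integer with $2m<3^u$. Then $1\le u\le j$ and $3^{u-1}\le2m$. If $m<3^{u-1}$, take $q=3^{u-1}h$. This divisor is even, it is at least $(m+1)h$, and $\kappa(q)=q/2\le mh\le s$.

If $m\ge3^{u-1}$, take $q=3^uh/2$. This is a divisor of $d$ and a multiple of 3, so

$$\kappa(q)\le2q/3=3^{u-1}h\le mh\le s.$$

Let $D$ be the union of the $m$ cosets in Theorem 3. The set $D/H$ lies in $H^\perp/H$, a group of order $3^{2j}$. The graph $\operatorname{Cay}(G/H,D/H)$ is a disjoint union of copies of $\operatorname{Cay}(H^\perp/H,D/H)$. Lemmas 5, 8 and 9, with (1), give

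$$d\,n_+(C)\ge\nu(\operatorname{Cay}(G/H,D/H))\ge\frac{2d^2}{3^uh}=\frac{d^2}q .$$

This proves (7) in the last case. □

Neither restriction on $d$ can simply be dropped. For $(d,R)=(9,2)$ the divisor formula would give 6, while (4) gives $\sigma_9(2)\le4$. For $(d,R)=(10,4)$ it would give 4, while (4) gives $\sigma_{10}(4)\le2$.

Since $(m+1)h\le2|S|$, Theorem 3 contains the product bound $2s_W(C)n_+(C)\ge d$. Together with (4), this gives

$$\frac d{2R}\le\sigma_d(R)<\frac{2d}{R+1},\qquad1\le R\le d-2,$$

in every dimension. The left side is attained whenever $2R\mid d$. By Theorem 2, prime dimensions come within 2 of the right side.

## 6 Erasure budgets for density matrices

A density matrix is positive semidefinite and has trace one.

**Corollary 10.** *Let $d\ge2$ and $R\ge1$. If fewer than $\sigma_d(R)$ Weyl coefficients are erased, each density matrix of rank at most $R$ is the only density matrix with its retained coefficients. This fails for some set of $\sigma_d(R)$ erasures. If $d$ is as in Theorem 1, or if $R=1$, the failure can be realized by two density matrices of rank at most $R$.*

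*Proof.* We follow the criterion of [2]. Suppose that distinct density matrices $\rho,\rho'$ have the same retained coefficients, and that $\operatorname{rank}\rho\le R$. Their difference is traceless, Hermitian and supported on the erased labels. Since $\rho-\rho'\le\rho$, it has at most $R$ positive eigenvalues. So at least $\sigma_d(R)$ labels were erased.

Conversely, let $C$ attain $\sigma_d(R)$. Its positive and negative parts have the same nonzero trace. After normalization they are distinct density matrices whose coefficients agree off the support of $C$. The first has rank at most $R$. In the two stated cases we can take $C$ from (3), and then both do. □

Within this budget, recovery is a semidefinite feasibility problem with a unique solution. One imposes positivity, trace one and the retained coefficients. No rank constraint is needed.

For $d$ as in Theorem 1 and $2R<d$, the budget in [1, Corollary 8] is $q_d(2R)-1$, where $q_d(2R)$ is the least divisor of $d$ that is at least $d/(2R)$. Every value $\kappa(q)$ in Theorem 1 equals $q/2$ for even $q$, or $2q/3$ for odd $q$. It is therefore such a divisor, and $\sigma_d(R)\ge q_d(2R)$. For density matrices, that budget thus remains safe against competitors of every rank, and it can sometimes be increased.

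| $d$ | $R$ | product bound $\lceil d/(2R)\rceil-1$ | budget in [1] | exact budget $\sigma_d(R)-1$ |
|---|---|---|---|---|
| 54 | 5 | 5 | 5 | 8 |
| 64 | 7 | 4 | 7 | 7 |
| 108 | 4 | 13 | 17 | 17 |
| 108 | 5 | 10 | 11 | 17 |
| 101 | 4 | 12 | not covered | 39 |

In prime dimension, the competitor at the first failure can be forced to have large rank. For $d=101$ and $R=4$, failure occurs on erasing the 40 labels $(0,\pm1),\dots,(0,\pm20)$. A nonzero matrix supported there is diagonal, with entries given by a trigonometric polynomial of degree at most 20. Its rank is at least 61, so every competitor has rank at least 57.

## 7 Dependencies and scope

Kemperman's theorem is used only in Lemma 9. Dyson's identity, the Combinatorial Nullstellensatz and the extension of the $p$-adic absolute value are used only in Section 4.3. The proofs use neither computation nor the transfer theorems of [1].

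Corollary 10 concerns density matrices. It does not replace the erasure theorem of [1], which is sharp for arbitrary complex matrices. For $R\ge2$, we have no general formula outside the dimensions of Theorems 1 and 2. All uniqueness statements assume exact data, and no error bound for noisy data is proved.

## References

[1] L. Eriksson, *Removing the binary and ternary factors from cyclic Weyl rank uncertainty*, working draft 2, 24 October 2026.

[2] C. Carmeli, T. Heinosaari, J. Schultz and A. Toigo, Tasks and premises in quantum state determination, *J. Phys. A* **47** (2014), 075302. arXiv:1308.5502.

[3] P. Yin, *A Sharp Rank-Two Uncertainty Principle for Finite Weyl Transforms*, public manuscript, as cited in [1].

[4] H. Li, B. Sun and B. Zeng, *Quartic certificates for pure-state tomography with Pauli measurements*, arXiv:2610.12320.

[5] A. Constantinescu and M. Varbaro, Koszulness, Krull dimension, and other properties of graph-related algebras, *J. Algebraic Combin.* **34** (2011), 375–400.

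[6] J. E. Olson, On the sum of two sets in a group, *J. Number Theory* **18** (1984), 110–120.

[7] J. H. B. Kemperman, On small sumsets in an abelian group, *Acta Math.* **103** (1960), 63–88.

[8] V. F. Lev, Critical pairs in abelian groups and Kemperman's structure theorem, *Int. J. Number Theory* **2** (2006), 379–396. arXiv:math/0508179.

[9] A. G. Babenko, An extremal problem for polynomials, *Math. Notes* **35** (1984), 181–186.

[10] R. N. Karasev and F. V. Petrov, Partitions of nonzero elements of a finite field into pairs, *Israel J. Math.* **192** (2012), 143–156. Theorem numbers refer to arXiv:1005.1177.

[11] P. E. Frenkel, *Simple proof of Chebotarev's theorem on roots of unity*, arXiv:math/0312398.
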